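# On the number of extensions when conflicts are resolved by last rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the argument system of Roos (2000), a conflict is resolved by defeating a least preferred rule among its last rules. A total preference relation settles each individual conflict, yet several extensions may remain. *How many extensions can a total preference leave, and how much work does it take to find them?*

We determine the exact exponential growth rate for finite propositional theories with consistent premises and $n$ defeasible rules. It is the golden ratio $\rho=1.618\ldots$, against $2$ in the absence of preferences. We show (*i*) that a totally ordered theory has at most $\rho^n$ extensions, (*ii*) that totally ordered Horn theories of polynomial size can have $\rho^{n-o(n)}$ extensions, (*iii*) that the extensions of a totally ordered theory can be listed with $O(n^2\rho^n)$ entailment tests, and (*iv*) that, under the Strong Exponential Time Hypothesis, no smaller base suffices to decide whether a totally ordered Horn theory has an extension. For partial preferences whose longest chain has $h$ rules, the maximum number of extensions is $2^{n-h}\rho^h$, up to a factor $2^{o(n)}$. The rate $\rho$ is also exact for the Brewka–Eiter preferred extensions of totally ordered default theories.

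*Key words:* argumentation, defeasible rules, preferences, number of extensions, lower bounds.

## 1. Introduction

Defeasible rules can support conclusions that are jointly inconsistent. Each coherent way of resolving the conflicts gives an *extension*, and a skeptical reasoner believes what holds in all extensions. Preferences between rules are the usual means of reducing the number of alternatives (Brewka 1994; Rintanen 1998; Brewka & Eiter 2000; Liao et al. 2019).

Roos (2000) argues that only the last rules of an argument for an inconsistency need to be compared. He notes that there can be exponentially many extensions when no preferences are given. He also observes that there can be several extensions when every conflict has a single least preferred last rule. His example has the facts $\alpha,\beta$ and the rules

$$\alpha\leadsto\gamma,\qquad \beta\leadsto\delta,\qquad \gamma\leadsto\neg\delta,\qquad \delta\leadsto\neg\gamma,$$

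with the last two preferred to the first two. It has two extensions, so disjoint copies give $2^{\lfloor n/4\rfloor}$ extensions with $n$ rules.

In the other direction, Roos proves that the sets of defeated rules of different extensions are incomparable. By Sperner's (1928) theorem, there are therefore at most $\binom{n}{\lfloor n/2\rfloor}=\Theta(2^n/\sqrt n)$ extensions. Without preferences this is exact: take $n$ rules $\top\leadsto d_i$ and premises that allow at most $\lfloor n/2\rfloor$ of the $d_i$. The bound makes no use of the preference relation, however. *How far can it be improved when the preference relation settles every conflict?*

A second question concerns computation. Roos finds one extension in time linear in the size of a justification network, provided that the network has no odd loops. For the other extensions he uses backtracking. *What is the cost of reasoning, measured in the number of rules, when odd loops are not excluded?*

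Both questions lead to the golden ratio $\rho=(1+\sqrt5)/2$. An extension can be reconstructed by going through the rules in order of preference, or in order of derivation. We will see that the two reconstructions cannot both be expensive, which gives the bound $\rho^n$ and an algorithm. We then construct theories in which the two reconstructions are almost perfectly balanced. These theories show that the base of the bound cannot be lowered. Under the Strong Exponential Time Hypothesis, the same holds for the algorithm.

Section 2 recalls the argument system. Section 3 gives the upper bound and Section 4 the construction. Section 5 deals with computation, and Section 6 with default logic and specificity. Section 7 discusses related work and Section 8 concludes. The proofs are collected in Appendix A, and the algorithm is given in Appendix B.

## 2. The argument system

The first two definitions are those of Roos (2000). A *defeasible theory* $\langle\Sigma,D,\succ\rangle$ consists of a set $\Sigma$ of propositional premises, a set $D$ of defeasible rules, and a strict partial order $\succ$ on $D$. We read $r\succ s$ as "$r$ is preferred to $s$". Throughout, $\Sigma$ is finite and consistent, and $|D|=n$.

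A rule $r$ has the form $\mathit{ant}(r)\leadsto\mathit{con}(r)$, where $\mathit{ant}(r)$ is a proposition. The rule is *ordinary* if $\mathit{con}(r)$ is a proposition. It is *undercutting* if $\mathit{con}(r)$ is $\neg s$ for a rule $s\in D$. Expressions $\neg s$ take no part in classical deduction. Both kinds of rule count towards $n$.

**Definition 1.** An *argument* for a proposition $\varphi$ is a finite set $A$ of pairs, each of one of the following forms:

- $\langle\emptyset,\sigma\rangle$ with $\sigma\in\Sigma$;
- $\langle A',r\rangle$ with $r$ ordinary and $A'$ an argument for $\mathit{ant}(r)$.

The premises $\sigma$ and consequents $\mathit{con}(r)$ of these pairs must together entail $\varphi$. The rules $r$ of these pairs are the *last rules* of $A$. A *conflict* is a $\subseteq$-minimal argument for $\bot$.

There are two kinds of argument for $\neg r$:

- (a) $\{\langle A',u\rangle\}$, where $u\in D$, $\mathit{con}(u)=\neg r$, and $A'$ is an argument for $\mathit{ant}(u)$;
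- (b) $(A_\bot\setminus\{\langle A',r\rangle\})\cup A'$, where $A_\bot$ is a conflict containing $\langle A',r\rangle$, and $r\succ s$ holds for no last rule $s$ of $A_\bot$.

An argument *avoids* a set of rules $\Omega$ if no rule of $\Omega$ occurs in it at any depth.

**Definition 2.** Let $\mathit{Defeat}(\Omega)$ be the set of rules $r$ such that some argument for $\neg r$ avoids $\Omega$. Each fixed point $\Omega=\mathit{Defeat}(\Omega)$ determines an *extension*, which consists of everything that has an argument avoiding $\Omega$. The *belief set* consists of the propositions that belong to every extension.

An extension contains $\neg r$ exactly when $r\in\Omega$, so different fixed points give different extensions. We do not consider the partial status assignments that Roos uses to handle self-defeat.

We call a theory *decisive* if every conflict has exactly one $\succ$-minimal last rule. Every totally ordered theory is decisive. A *Horn theory* has Horn clauses as premises, and each of its rules has an atom or $\top$ as antecedent and an atom as consequent.

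It will be convenient to describe an extension by the rules that it applies. For a set $X$ of ordinary rules, we write $X\vdash\varphi$ if $\Sigma$ and the consequents of $X$ entail $\varphi$. We call $X$ *consistent* if $X\nvdash\bot$.

**Definition 3.** Let $X$ be a set of ordinary rules.

- A rule $r$ is *applicable* in $X$ if $X\vdash\mathit{ant}(r)$.
- An ordinary rule $r$ is *blocked* in $X$ if $\{s\in X\mid r\not\succ s\}\cup\{r\}\vdash\bot$.
- A rule $r$ is *undercut* in $X$ if some rule with consequent $\neg r$ is applicable in $X$ and is not itself undercut in $X$.

The last recursion ends because $D$ is finite and an undercutting rule is a longer expression than its target.

A set $G$ of ordinary rules is a *generating set* if:

- **(G1)** $G$ is consistent;
- **(G2)** $G$ can be listed as $g_1,\dots,g_k$ with each $g_i$ applicable in $\{g_1,\dots,g_{i-1}\}$;
- **(G3)** no rule of $G$ is undercut in $G$;
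- **(G4)** every ordinary rule outside $G$ that is applicable in $G$ is blocked or undercut in $G$.

**Proposition 1.** *Extensions correspond one to one with generating sets. The propositions in the extension corresponding to $G$ are the $\varphi$ with $G\vdash\varphi$.*

**Example 1.** Let $\Sigma=\{\neg(a\wedge b),\neg(b\wedge c)\}$, and let

$$r_1=c\leadsto a,\qquad r_2=\top\leadsto b,\qquad r_3=\top\leadsto c,$$

with $r_1\succ r_2\succ r_3$. There are two generating sets. In $\{r_2\}$, the rule $r_1$ is not applicable and $r_3$ is blocked. In $\{r_1,r_3\}$, the rule $r_2$ is blocked.

## 3. Two ways to reconstruct an extension

Suppose that we want to identify a generating set by asking which rules belong to it. There is no need to ask about a blocked rule. Nor is there a need to ask about a rule that never becomes applicable. The two savings require different orders of questioning.

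**Definition 4.** Let $C$ be the set of ordinary rules of a chain of $\succ$, and let $H$ be a set of ordinary rules outside $C$. The following procedures start with $X=H$ and ask about rules of $C$. They add a rule to $X$ when the answer is *yes*, and they return the final $X$.

- *By-preference* visits the rules of $C$ from most to least preferred. It skips a rule that is blocked in the current $X$, and asks about it otherwise.
- *By-derivation* repeatedly asks about the most preferred rule of $C$ that is applicable in the current $X$ and has not yet been asked about. It stops when there is no such rule.

A *yes* costs 1 and a *no* costs 2. For a generating set $G$, start from $H=G\setminus C$ and answer *yes* exactly for the rules of $G$. The resulting costs of the two procedures are denoted by $\kappa_1(G)$ and $\kappa_2(G)$.

**Example 2.** In Example 1, take $C=D$. For $\{r_2\}$, both costs are 3. For $\{r_1,r_3\}$, by-preference skips $r_2$ and has cost 2. By-derivation asks about $r_2,r_3,r_1$ and has cost 4. In both cases the sum is $2n$.

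The reason is general. A rule of $G$ costs 1 in each procedure. A rule outside $G$ costs 2, but by (G4) at most one procedure asks about it, unless it is undercut.

**Lemma 1.** *Let $t$ be $|C|$ plus the number of undercutting rules in $D$. For every generating set $G$, both procedures return $G$ when started and answered as above, and $\kappa_1(G)+\kappa_2(G)\le 2t$.*

The golden ratio enters through the identity $\rho^{-1}+\rho^{-2}=1$, which turns the costs into probabilities.

**Theorem 1.** *If $\succ$ has a chain of $h$ rules, the theory has at most $2^{n-h}\rho^h$ extensions. A decisive theory, and in particular a totally ordered theory, has at most $\rho^n$ extensions.*

## 4. A construction that meets the bound

To approach $\rho^n$, almost every omitted rule should be either blocked or inapplicable, but not both. Moreover, the more preferred rules must tell us whether a rule is blocked, while the rules derived earlier must tell us whether it is applicable. We will derive the rules from least to most preferred. So we need words in which each zero can be recognized from exactly one side.

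A *tiling* is a binary word made of the blocks $1$ and $00$. The number $T_\ell$ of tilings of length $\ell$ satisfies $T_0=T_1=1$ and $T_\ell=T_{\ell-1}+T_{\ell-2}$. Hence $T_\ell\ge\rho^{\ell-1}$.

**Lemma 2.** *At a one of a tiling, the number of zeros to the left and the number of zeros to the right are both even. At a zero, exactly one of these numbers is even.*

We associate a rule with each position, with preference decreasing from left to right. A rule should be blocked when the number of zeros on its left is odd. It should be applicable when the number of zeros on its right is even.

**Example 3.** For the tiling $100100$, the intended statuses are as follows.

| Letter | 1 | 0 | 0 | 1 | 0 | 0 |
|---|---|---|---|---|---|---|
| Zeros on the left | 0 | 0 | 1 | 2 | 2 | 3 |
| Zeros on the right | 4 | 3 | 2 | 2 | 1 | 0 |
| Status | applied | inapplicable | blocked | applied | inapplicable | blocked |

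There is an obstacle. Entailment is monotone, so premises cannot directly detect that a rule has *not* been applied. We overcome this by taking many tilings as the rows of a matrix and fixing the number $k_j$ of ones in each column $j$. An entry of that column is then zero exactly when $k_j$ of the *other* entries are ones, and this is a monotone condition. The device is Berkowitz's (1982) replacement of negations by thresholds. Fixing the column sums will cost only a subexponential factor.

Thresholds have short Horn definitions. A *counter* for atoms $y_1,\dots,y_\nu$ uses fresh atoms $v_{a,b}$, with $0\le a\le\nu$ and $0\le b\le\nu+1$. It consists of the fact $v_{0,0}$ and the clauses

$$v_{a-1,b}\to v_{a,b}\quad(a\ge1),\qquad v_{a-1,b-1}\wedge y_a\to v_{a,b}\quad(a,b\ge1).$$

By induction on $a$, the atom $v_{a,b}$ is derivable exactly when at least $b$ of $y_1,\dots,y_a$ are given.

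**Definition 5.** Let $m,\ell\ge1$ and $k\in\{0,\dots,m\}^\ell$. The theory $\Theta(m,\ell,k)$ has the rules

$$r_{ij}=R^0_{ij}\leadsto c_{ij}\qquad(1\le i\le m,\ 1\le j\le\ell).$$

We put $r_{ij}\succ r_{i'j'}$ if $j<j'$, or if $j=j'$ and $i<i'$. The premises are the following, for all $i,j$ and $e\in\{0,1\}$.

1. A counter for the $m-1$ atoms $c_{i'j}$ with $i'\ne i$. Its atom $v_{m-1,k_j}$ is called $z_{ij}$.
2. The fact $L^0_{i1}$ and, for $j<\ell$, the clauses
$$L^e_{ij}\wedge c_{ij}\to L^e_{i,j+1},\qquad L^e_{ij}\wedge z_{ij}\to L^{1-e}_{i,j+1}.$$
3. The fact $R^0_{i\ell}$ and, for $j>1$, the clauses
$$R^e_{ij}\wedge c_{ij}\to R^e_{i,j-1},\qquad R^e_{ij}\wedge z_{ij}\to R^{1-e}_{i,j-1}.$$
4. The constraints $L^1_{ij}\wedge c_{ij}\to\bot$ and $z_{ij}\wedge c_{ij}\to\bot$.

Here $c_{ij}$ stands for a one and $z_{ij}$ for a zero. The atoms $L^e_{ij}$ and $R^e_{ij}$ record the parity of the number of zeros on the left and on the right. The premises are consistent, since each constraint contains an atom $c_{ij}$ and no clause has such an atom as its head.

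**Proposition 2.** *Let $x$ be an $m\times\ell$ matrix whose rows are tilings and whose column sums are $k$. Then $G_x=\{r_{ij}\mid x_{ij}=1\}$ is a generating set of $\Theta(m,\ell,k)$.*

There are $T_\ell^m$ matrices whose rows are tilings, and at most $(m+1)^\ell$ vectors of column sums. Choosing the most frequent vector gives the lower bound.

**Theorem 2.** *For every $n\ge2$ there is a totally ordered Horn theory with $n$ rules, of size polynomial in $n$, that has at least*

$$\rho^{\,n-O(\sqrt{n\log n})}$$

*extensions. More generally, for $1\le h\le n$ there is a Horn theory of polynomial size with $n$ rules, whose longest chain has $h$ rules, and that has at least $2^{n-h}\rho^{\,h-O(\sqrt{n\log n})}$ extensions. The implied constants are absolute.*

Theorem 1 allows arbitrary propositions and undercutting rules, whereas Theorem 2 uses neither. These features therefore do not increase the growth rate.

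## 5. Determination of the extensions

A bound on the number of extensions need not give a way to find them. Here it does. By Lemma 1, one of the two procedures returns a given generating set at cost at most $t$. It is therefore enough to try all answer sequences within that budget. A *test* is a question of the form "does $X\vdash\varphi$ hold?".

**Theorem 3.** *If $\succ$ has a chain of $h$ rules, all generating sets can be listed with $O(n^2\,2^{n-h}\rho^h)$ tests. Apart from the tests, this takes time $2^{n-h}\rho^h n^{O(1)}$ and polynomial space. For a theory known to be decisive, these bounds hold with $h=n$.*

For Horn theories a test takes polynomial time. So for totally ordered Horn theories we can decide the existence of an extension, and the membership of an atom in the belief set, in time $\rho^n$ times a polynomial in the size of the theory.

The *Strong Exponential Time Hypothesis* (SETH) states that for every $\delta\in(0,1)$ there is a clause width for which satisfiability with $N$ variables cannot be decided in time $O((2-\delta)^N)$ (Impagliazzo & Paturi 2001). The rows of our matrices can encode truth assignments with almost no waste, which gives the following result.

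**Theorem 4.** *Assume SETH and let $1<\beta<\rho$. For totally ordered Horn theories with $n$ rules, neither of the following can be decided in time $\beta^n$ times a polynomial in the size of the theory:*

1. *whether the theory has an extension;*
2. *whether a given atom belongs to the belief set, even if the theory is known to have an extension.*

No hypothesis is needed for procedures that, like ours, consult the premises only through tests. In the next theorem the size of the premises is not restricted.

**Theorem 5.** *Consider a deterministic procedure that decides whether an atom $q$ belongs to the belief set of a totally ordered Horn theory with $n$ rules. Suppose that it learns about $\Sigma$ only through tests $X\vdash\varphi$ in which $\varphi$ is $\bot$, $q$, or the antecedent of a rule. Then it needs at least $\rho^{\,n-O(\sqrt{n\log n})}$ tests in the worst case.*

## 6. Properties

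### Default logic

The bounds extend to defaults with arbitrary justifications. Consider a propositional default theory (Reiter 1980) with consistent facts $W$ and $n$ totally ordered defaults, each with at least one justification. A default is *generating* for a Reiter extension $E$ if its prerequisite is in $E$ and $E$ refutes none of its justifications.

Brewka and Eiter (2000) characterize their *preferred* extensions by the following condition on a Reiter extension $E$, which we take as the definition.

> If the prerequisite of a default $d$ is in $E$ and its consequent is not, then some justification of $d$ is refuted by $W$ together with the consequents of the generating defaults that are preferred to $d$.

**Theorem 6.** *Such a default theory has at most $\rho^n$ preferred extensions. There are such theories of polynomial size, with only normal defaults, that have at least $\rho^{\,n-O(\sqrt{n\log n})}$ preferred extensions.*

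### Specificity

Roos also derives a preference from the rules themselves. With empty background knowledge, his definition makes $r$ *more specific* than $s$ if there is an argument for $\mathit{ant}(s)$ from the single premise $\mathit{ant}(r)$. We write $r\succ_{\rm spec}s$ if this holds and the converse does not.

One might hope that a preference obtained in this way leaves fewer extensions. However, a single additional rule, whose consequent the premises contradict, makes specificity reproduce the order of Section 4.

**Proposition 3.** *There are theories with $n$ ordinary rules for which $\succ_{\rm spec}$, with empty background knowledge, is a total order and leaves at least $\rho^{\,n-O(\sqrt{n\log n})}$ extensions.*

## 7. Related work

The closest extremal result is due to Cholewiński and Truszczyński (1999). They show that the maximum number of stable models of a normal logic program with $n$ clauses is $\Theta(3^{n/3})$, and they derive a corresponding search procedure. Their result also replaces a Sperner bound. It does not apply to defeasible rules over classical premises, where a conflict can involve many rules at once. Since $\rho>3^{1/3}$, Theorem 2 shows that even totally ordered Horn theories exceed their bound exponentially.

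The effect of a total order depends on how it is used. Brewka (1994) always applies the most preferred normal default that is currently active, so a total order yields one extension. Rintanen (1998) locates this logic and two others in the polynomial hierarchy. Brewka and Eiter (2000) instead test a candidate extension against all defaults whose prerequisites it contains. Liao et al. (2019) connect that approach with the last link principle for rules between literals, and give a totally ordered example with two extensions. We know of no earlier determination of the growth rate for Roos's system or for Brewka–Eiter default theories.

The method of Section 3 has a precedent in graph theory. Fomin and Villanger (2012) bound the number of minimal separators of a graph by $\rho^n$ times a polynomial, by reconstructing a separator from the smaller of two sides. Gaspers and Mackenzie (2018) give a short proof with branching costs 1 and 2, together with a lower bound of smaller base. In our setting, preference and derivation play the part of the two sides, and the base $\rho$ is attained. The probabilistic step in the proof of Theorem 1 is the usual proof of Kraft's inequality.

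## 8. Conclusion

A preference relation that settles every conflict by its last rules lowers the growth rate of the number of extensions from $2$ to the golden ratio. In the worst case it lowers the rate no further, whether we restrict ourselves to Horn theories or take specificity as the preference. Under SETH, the golden ratio is also the optimal base for reasoning with totally ordered Horn theories.

A factor $2^{O(\sqrt{n\log n})}$ remains between our upper and lower bounds. We have not determined the growth rate for totally ordered theories that are also required to have no odd loops.

## Appendix A

**Proposition 1.** *Extensions correspond one to one with generating sets, and $G$ yields the propositions $\varphi$ with $G\vdash\varphi$.*

*Proof.* For $\Omega\subseteq D$, construct $G_\Omega$ from the empty set by repeatedly adding an applicable ordinary rule outside $\Omega$, until no new rule can be added. Induction on arguments in one direction, and on this construction in the other, gives:

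(∗) A proposition $\varphi$ has an argument avoiding $\Omega$ if and only if $G_\Omega\vdash\varphi$. All rules of such an argument belong to $G_\Omega$.

Suppose that $G=G_\Omega$ is consistent. We claim:

(∗∗) $r\in\mathit{Defeat}(\Omega)$ if and only if either (a) some $u\notin\Omega$ with consequent $\neg r$ is applicable in $G$, or (b) $r$ is ordinary, applicable in $G$ and blocked in $G$.

By (∗), condition (a) says that an argument of kind (a) for $\neg r$ avoids $\Omega$.

Suppose that an argument of kind (b) avoids $\Omega$. Then $A'$ avoids $\Omega$, so $r$ is applicable. The rules of the other pairs of the conflict belong to $G$, and none of them is below $r$. So $r$ is blocked.

Conversely, suppose that (b) holds. Collect the pairs for all premises, one pair $\langle A_s,s\rangle$ avoiding $\Omega$ for each $s\in G$ with $r\not\succ s$, and a pair $\langle A',r\rangle$ with $A'$ avoiding $\Omega$. This is an argument for $\bot$, so it includes a conflict. As $G$ is consistent, that conflict contains $\langle A',r\rangle$. It gives an argument for $\neg r$ that avoids $\Omega$. This proves (∗∗).

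For a set $G$ of ordinary rules, let $\Omega_G$ consist of the rules undercut in $G$ and the ordinary rules that are applicable and blocked in $G$.

Let $\Omega$ be a fixed point and $G=G_\Omega$. Suppose that $G$ is inconsistent. By (∗), some conflict avoids $\Omega$. Since $\Sigma$ is consistent, this conflict has a last rule, and hence a minimal last rule $r$. The resulting argument for $\neg r$ avoids $\Omega$, so $r\in\Omega$. This is a contradiction, so (G1) holds.

An undercutting rule can satisfy only case (a) of (∗∗). By induction from longer to shorter rules, it therefore belongs to $\Omega$ exactly when it is undercut in $G$. Thus case (a) says that $r$ is undercut in $G$, and $\Omega=\Omega_G$. Condition (G2) holds by construction, and (G3) holds because $G\cap\Omega=\emptyset$. An applicable ordinary rule outside $G$ belongs to $\Omega$, which gives (G4).

Now let $G$ be a generating set and $\Omega=\Omega_G$. By (G1) and (G3), $G\cap\Omega=\emptyset$. Then (G2) gives $G\subseteq G_\Omega$, and (G4) gives $G_\Omega\subseteq G$. By (∗∗), $\mathit{Defeat}(\Omega)=\Omega$.

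So the two maps are mutually inverse, and (∗) identifies the propositions of the extension. ∎

**Lemma 1.** *Both procedures return $G$, and $\kappa_1(G)+\kappa_2(G)\le2t$.*

*Proof.* Suppose inductively that, when by-preference reaches $r$, the set $X$ consists of $H$ and the rules of $G\cap C$ above $r$. Then

$$\{s\in X\mid r\not\succ s\}\cup\{r\}=\{s\in G\mid r\not\succ s\}\cup\{r\}.$$

So $r$ is skipped exactly when it is blocked in $G$, and in that case $r\notin G$ by (G1). This maintains the induction hypothesis, and the procedure returns $G$.

In by-derivation we always have $X\subseteq G$, so only rules applicable in $G$ are asked about. Suppose that the procedure stops with $X\ne G$. In a listing as in (G2), take the first rule outside $X$. It belongs to $C$ and is applicable in $X$. It must therefore have been asked about and added, a contradiction.

A rule of $C\cap G$ contributes 2 to the total cost. A rule of $C\setminus G$ is asked about by both procedures only if it is applicable and not blocked in $G$. By (G4), it is then undercut. So a rule of $C\setminus G$ contributes at most 2 if it is not undercut, and at most 4 if it is. Each undercutting rule has one target, so at most $t-|C|$ rules are undercut. The total is at most $2|C|+2(t-|C|)=2t$. ∎

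**Theorem 1.** *A chain of $h$ rules allows at most $2^{n-h}\rho^h$ extensions. A decisive theory has at most $\rho^n$.*

*Proof.* Let $C$ be the set of ordinary rules of the chain, and let $t$ be as in Lemma 1. Then $t\ge h$, and there are $n-t$ ordinary rules outside $C$. Fix a set $H$ of these rules, and let $\mathcal G_H$ be the family of generating sets $G$ with $G\setminus C=H$.

Run either procedure from $H$ with independent random answers, giving *yes* probability $\rho^{-1}$ and *no* probability $\rho^{-2}$. Procedure $i$ returns $G\in\mathcal G_H$ with probability at least $\rho^{-\kappa_i(G)}$. Therefore

$$\sum_{G\in\mathcal G_H}\rho^{-\kappa_i(G)}\le1\qquad(i=1,2).$$

Lemma 1 and the inequality of arithmetic and geometric means give

$$|\mathcal G_H|\,\rho^{-t}\le\sum_{G\in\mathcal G_H}\rho^{-(\kappa_1(G)+\kappa_2(G))/2}\le\sum_{G\in\mathcal G_H}\frac{\rho^{-\kappa_1(G)}+\rho^{-\kappa_2(G)}}2\le1.$$

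Summing over $H$, we find at most $2^{n-t}\rho^t\le2^{n-h}\rho^h$ generating sets.

In a decisive theory, the unique minimal last rule of a conflict lies below all its other last rules. It remains the unique minimal one when $\succ$ is extended to a total order. Such an extension of the order therefore changes neither the arguments nor $\mathit{Defeat}$, and we may take $h=n$. ∎

**Lemma 2.** *At a one, both numbers of zeros are even. At a zero, exactly one is even.*

*Proof.* On either side of a one there are only complete blocks. At a zero, the two numbers add up to the total number of zeros minus one, which is odd. ∎

For a Horn theory and a set of rules $X$, let $M(X)$ be the set of atoms obtained by forward chaining from the facts and the consequents of $X$, ignoring the constraints. Every atom of $M(X)$ is entailed. The set $X$ is consistent exactly when $M(X)$ violates no constraint, and in that case no other atom is entailed.

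**Proposition 2.** *$G_x$ is a generating set of $\Theta(m,\ell,k)$.*

*Proof.* Let $X\subseteq G_x$ contain all rules of $G_x$ in column $j$. Then $c_{ij}\in M(X)$ exactly when $x_{ij}=1$. The other entries of that column contain $k_j-x_{ij}$ ones, so $z_{ij}\in M(X)$ exactly when $x_{ij}=0$.

Induction along a row now gives two statements for $X\subseteq G_x$.

- If $X$ contains all rules of $G_x$ in the columns before $j$, then $L^e_{ij}\in M(X)$ exactly when the number of zeros to the left of $x_{ij}$ has parity $e$.
- If $X$ contains all rules of $G_x$ in the columns after $j$, then $R^e_{ij}\in M(X)$ exactly when the number of zeros to the right of $x_{ij}$ has parity $e$.

If $x_{ij}=1$, then $z_{ij}\notin M(G_x)$, and Lemma 2 gives $L^1_{ij}\notin M(G_x)$. So no constraint is violated, and (G1) holds.

List $G_x$ by decreasing column number. When $r_{ij}$ is reached, all later columns are complete. By Lemma 2, $R^0_{ij}$ has been derived. This proves (G2). Condition (G3) holds because there are no undercutting rules.

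Finally, let $x_{ij}=0$ and let $r_{ij}$ be applicable in $G_x$. Then the number of zeros on its right is even, so the number on its left is odd. The rules of $G_x$ in the columns before $j$ therefore yield $L^1_{ij}$. All of them are preferred to $r_{ij}$, and $L^1_{ij}$ contradicts $c_{ij}$. Hence $r_{ij}$ is blocked, and (G4) holds. ∎

**Theorem 2.** *Horn theories of polynomial size attain the bounds of Theorem 1 up to a factor $\rho^{O(\sqrt{n\log n})}$.*

*Proof.* Put $\ell=\lceil\sqrt{n/\log_2(n+1)}\,\rceil$ and $m=\lfloor n/\ell\rfloor$. Some vector $k$ is the vector of column sums of at least

$$\frac{T_\ell^m}{(m+1)^\ell}\ \ge\ \rho^{\,m(\ell-1)-\ell\log_\rho(m+1)}\ \ge\ \rho^{\,n-\ell-m-\ell\log_\rho(m+1)}$$

matrices whose rows are tilings. Each of the three subtracted terms is $O(\sqrt{n\log n})$. By Proposition 2, these matrices give distinct generating sets of $\Theta(m,\ell,k)$. This theory has $O(m^3\ell)$ clauses, each with at most three literals.

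To obtain exactly $n$ rules, add $n-m\ell$ rules at the bottom of the order, each with two fresh atoms as antecedent and consequent. None is applicable in any $G_x$, so each $G_x$ remains a generating set.

For general $h$, carry out this construction with $h$ rules. Add $\nu=n-h$ rules $\top\leadsto d_i$ with fresh atoms $d_i$, each incomparable with all other rules. Add a counter for the $d_i$, and a constraint forbidding $\lfloor\nu/2\rfloor+1$ of them. The union of any $G_x$ with any $\lfloor\nu/2\rfloor$ new rules is a generating set, since it is consistent and blocks the remaining new rules. There are $\binom{\nu}{\lfloor\nu/2\rfloor}\ge2^\nu/(\nu+1)$ choices for each $x$. ∎

**Theorem 3.** *The generating sets can be listed with $O(n^2\,2^{n-h}\rho^h)$ tests, within the stated time and space.*

*Proof.* Use the algorithm of Appendix B. It outputs only generating sets, and by Lemma 1 it reaches each of them. Neither procedure asks about a rule twice, so the result of a complete run determines $H$ and the answers. The last condition in the algorithm therefore prevents duplicates.

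The answer sequences of cost $c$ correspond to the tilings of length $c$, and $T_c\le\rho^c$. There are thus at most $\sum_{c=0}^t\rho^c\le\rho^{t+2}$ sequences within the budget. The number of runs is at most $2\cdot2^{n-t}\rho^{t+2}=O(2^{n-h}\rho^h)$.

One run takes $O(n^2)$ tests. To check (G2) for its result $X$, start from the empty set and repeatedly add an applicable rule of $X$. By monotonicity, (G2) holds exactly when this exhausts $X$. This also takes $O(n^2)$ tests. The other three conditions and the computation of $\kappa_1(X)$ take $O(n)$ tests. The sets $H$ and the answer sequences can be enumerated in polynomial space.

For a decisive theory, first extend $\succ$ to a total order. As in the proof of Theorem 1, this preserves the fixed points $\Omega$, and hence the generating sets $G_\Omega$. ∎

**Theorem 4.** *Under SETH, neither problem can be decided with a base $\beta<\rho$.*

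*Proof.* Let $b=\lfloor\log_2T_\ell\rfloor$, so that $b>(\ell-1)\log_2\rho-1$. Since $\beta<\rho$, we can fix a constant $\ell\ge2$ with $\beta^{\ell/b}<2$. Fix a map $\pi$ from the tilings of length $\ell$ onto $\{0,1\}^b$.

Let $F$ be a formula in conjunctive normal form with $N$ variables. Adding unused variables if necessary, divide the variables into $m=\lceil N/b\rceil$ groups of size $b$. A matrix of tilings encodes a truth assignment: if row $i$ is $w$, then group $i$ receives the values $\pi(w)$.

There are at most $(m+1)^\ell$ vectors of column sums of such matrices. We can compute them in polynomial time by adding one row at a time. For each such vector $k$, extend $\Theta(m,\ell,k)$ as follows, using fresh atoms.

For each row $i$, each tiling $w$, and each clause $\gamma$ of $F$ that has a literal of group $i$ made true by $\pi(w)$, add the premise

$$\bigwedge_{j:\,w_j=1}c_{ij}\ \wedge\bigwedge_{j:\,w_j=0}z_{ij}\ \to\ g_\gamma .$$

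Add the premises $\bigwedge_\gamma g_\gamma\to g$ and $g\wedge q\to\bot$. Add $r_q=\top\leadsto q$ as the least preferred rule, and call the result $\Theta'_k$.

Let $\Theta''_k$ have in addition the premise $q\wedge d\to\bot$ and the rule $r_d=q\leadsto d$, placed directly above $r_q$.

We establish four facts.

*(1) In either theory, if a generating set $G$ omits $r_q$, then $F$ is satisfiable.* We have $q\notin M(G)$, so (G1) and (G2) exclude $r_d$ from $G$. The rule $r_q$ is applicable and must be blocked. Adding $q$ to $M(G)$ can violate only the constraint $g\wedge q\to\bot$. Hence $g\in M(G)$.

Since $G$ is consistent, $M(G)$ never contains both $c_{ij}$ and $z_{ij}$. So in each row, at most one tiling $w$ has the body of the displayed premise contained in $M(G)$. Give that group the values $\pi(w)$, or arbitrary values if there is no such tiling. Every $g_\gamma$ has been derived, so this assignment satisfies every clause.

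*(2) If $F$ is satisfiable, then for some $k$ both theories have an extension without $q$.* Let $x$ encode a satisfying assignment, and let $k$ be its column sums. Then $g\in M(G_x)$ and $q\notin M(G_x)$. So $G_x$ is consistent, $r_q$ is blocked, and $r_d$ is inapplicable. The status of the matrix rules is as in Proposition 2. Hence $G_x$ is a generating set of both theories.

*(3) Every $\Theta'_k$ has an extension.* Take a matrix $x$ of tilings with column sums $k$. If $g\in M(G_x)$, then $G_x$ is a generating set. Otherwise $G_x\cup\{r_q\}$ is one.

*(4) No generating set $G$ of $\Theta''_k$ contains $r_q$.* Suppose that $r_q\in G$. Then $r_d$ is applicable, and it is outside $G$ by (G1). So it must be blocked, which means that $(G\setminus\{r_q\})\cup\{r_d\}$ is inconsistent. But this set does not yield $q$, and the only premise containing $d$ is $q\wedge d\to\bot$. The set is therefore consistent, a contradiction.

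By (1), (2) and (4), $F$ is satisfiable exactly when some $\Theta''_k$ has an extension. By (1) and (2), $F$ is satisfiable exactly when $q$ is missing from the belief set of some $\Theta'_k$. By (3), each $\Theta'_k$ has an extension.

There are polynomially many theories. Each has polynomial size and at most $m\ell+2\le N\ell/b+\ell+2$ rules. An algorithm with base $\beta$ for either problem would thus decide satisfiability in time $(\beta^{\ell/b})^N|F|^{O(1)}$, for every clause width. This contradicts SETH. ∎

**Theorem 5.** *A deterministic procedure restricted to the stated tests needs $\rho^{\,n-O(\sqrt{n\log n})}$ of them.*

*Proof.* Take the totally ordered theory of Theorem 2, with premises $\Sigma$, and let $q$ be a fresh atom. Let $\mathcal G$ be the family of all its generating sets, and let $\mathcal G_0\subseteq\mathcal G$ consist of the sets $G_x$.

Let $\Sigma^+$ extend $\Sigma$ with the clause $\bigwedge_{r\in G}\mathit{con}(r)\to q$ for each $G\in\mathcal G$. For $G\in\mathcal G_0$, let $\Sigma^G$ be $\Sigma^+$ without the clause for $G$. The added clauses affect no test for $\bot$ or for an antecedent. All these theories therefore have the same generating sets.

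No generating set $G'$ is properly contained in another generating set $G$. Otherwise the first rule of $G\setminus G'$ in a listing as in (G2) would be applicable in $G'$. By (G4) it would be blocked there, and $G$ would be inconsistent. It follows that $q$ belongs to the belief set for $\Sigma^+$, but is missing from the extension of $G$ for $\Sigma^G$.

A test distinguishes $\Sigma^+$ from $\Sigma^G$ only if it has the form $X\vdash q$ with $X$ consistent and $G\subseteq X$. By the constraints $z_{ij}\wedge c_{ij}\to\bot$, a consistent $X$ has at most $k_j$ rules in column $j$. So it contains at most one member of $\mathcal G_0$.

If the procedure makes fewer than $|\mathcal G_0|$ tests on $\Sigma^+$, it therefore receives the same answers on some $\Sigma^G$. Its output is wrong for one of the two. ∎

**Theorem 6.** *The maximum number of preferred extensions lies between $\rho^{\,n-O(\sqrt{n\log n})}$ and $\rho^n$.*

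*Proof.* We use two standard facts (Reiter 1980). An extension is the deductive closure of $W$ and the consequents of its generating defaults. These defaults can be listed so that each prerequisite follows from $W$ and the earlier consequents.

For this proof, call $d$ *blocked* in a set $X$ of defaults if some justification of $d$ is refuted by $W$ together with the consequents of the members of $X$ preferred to $d$.

Given a preferred extension $E$, construct $G_E$ by visiting the defaults from most to least preferred. Include $d$ if it is not blocked by the defaults already included, and both its prerequisite and its consequent are in $E$.

All consequents of $G_E$ are in $E$. So no generating default is blocked, and $G_E$ contains all of them. It follows that $E$ is the deductive closure of $W$ and the consequents of $G_E$. In particular, $G_E$ determines $E$. Listing the generating defaults first shows that $G_E$ satisfies (G2).

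Let $d\notin G_E$ have its prerequisite in $E$, and suppose that it is not blocked. Then its consequent is outside $E$. Since $E$ is preferred, $d$ is blocked by more preferred generating defaults, a contradiction.

Now run the procedures of Definition 4 on all defaults, with $H=\emptyset$ and this notion of blocking. Answer according to $G_E$. By-preference returns $G_E$ by construction, and by-derivation returns it by (G2). No default outside $G_E$ is asked about by both. So the costs add up to at most $2n$, and the inequalities in the proof of Theorem 1 give at most $\rho^n$ sets $G_E$.

For the lower bound, take the totally ordered theory of Theorem 2. Put $W=\Sigma$, and replace each rule $a\leadsto c$ by the normal default $a:c\,/\,c$. Let $E_x$ be the deductive closure of $W$ and the consequents of $G_x$. By (G1) and (G4), the generating defaults for $E_x$ are exactly those of $G_x$. Then (G2) makes $E_x$ a Reiter extension, and (G4) makes it preferred. The sets $E_x$ are distinct, since $c_{ij}\in E_x$ exactly when $x_{ij}=1$. ∎

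**Proposition 3.** *A total specificity order can leave $\rho^{\,n-O(\sqrt{n\log n})}$ extensions.*

*Proof.* Take the totally ordered theory of Theorem 2 with $n-1$ rules. Write them as $r_1\succ\dots\succ r_{n-1}$, with $r_i=a_i\leadsto c_i$. The atoms $a_i$ and $c_i$ are all distinct. For a fresh atom $d$, add the premise $\neg d$ and the rule

$$r_n=\top\leadsto d\wedge\bigwedge_{i<n-1}(a_i\to a_{i+1}).$$

From the single premise $a_i$, the rules yield the consequent of $r_n$ and the atoms $a_j,c_j$ with $j\ge i$. This set is consistent and entails no $a_j$ with $j<i$. From the premise $\top$, no $a_j$ has an argument. Hence $\succ_{\rm spec}$ is the total order $r_1\succ\dots\succ r_n$.

Given the actual premises, $r_n$ is blocked in every set of rules. Every generating set of the original theory is therefore a generating set of the new one. ∎

## Appendix B

The algorithm tries both procedures of Definition 4 with every answer sequence whose cost is at most $t$.

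```
list-extensions:
  C := the ordinary rules of a longest chain;
  t := |C| + the number of undercutting rules;
  for each set H of ordinary rules outside C do
    for each P in {by-preference, by-derivation} do
      for each answer sequence of cost at most t do
        run P from H with these answers;
        if P stops after using exactly these answers then
          X := the result of P;
          if X satisfies (G1)-(G4) then
            if P = by-preference or κ1(X) > t then
              output X;
            end
          end
        end
      end
    end
  end
end
```
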